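# Sharp Scaling of Linear Approximation Spaces for Elliptic Problems with Many Semialgebraic Interfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shared-backbone networks for elliptic interface problems are designed so that each new subdomain adds only a few unknowns. We determine how many unknowns are needed when they enter linearly and the shared features may depend on the geometry but not on the conductivities. Consider $K$ semialgebraic interfaces of bounded complexity in the $d$-dimensional cube, with piecewise analytic data. We construct a space of dimension $O(K^{2^d-1}\log^{(d+1)(d+2)/2}(K/\varepsilon))$ that approximates every solution to accuracy $\varepsilon$ in $L^2$, uniformly in gaps, angles and contrast. The exponent $2^d-1$ is optimal. It is attained, at an accuracy polynomially small in $K$, by intersecting interfaces and scalar conductivities in $[1,2]$. For disjoint interfaces we prove the worst-case lower bound $K^{2^{d-1}}$ at such accuracies, which is sharp up to logarithms in the plane. For configurations of bounded density, the growth is nearly linear. The lower bounds cover frozen backbones with linear adapters, but not networks retrained for each conductivity.

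## 1. Introduction

Models of laminates and fibre composites contain many interfaces, which may be very close to one another. The same geometry often has to be solved for many material parameters. A basic question is how the number of unknowns must grow with the number $K$ of interfaces.

On a fixed polygon, $hp$ finite elements converge exponentially [5], and deep networks reproduce such rates for corner and edge singularities [6]. The constants in these results depend on the geometry, so they do not determine the growth in $K$.

Neural interface solvers use one network per subdomain [2], one network with an embedded label [3], or fixed random features with a linear output layer [4]. Luo, Kang, Yue and Xu [1] proposed the Domain-Specific Adaptation Network (DSAN), which attaches a small adapter for each subdomain to a shared backbone. At fixed widths its parameter count is linear in $K$. Their error bound leaves the approximation term unquantified, and so leaves open how large a shared representation must be.

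For representations with linear unknowns, this asks for the Kolmogorov width of the solution set. The closest earlier work concerns piecewise constant conductivities. Polynomial expansion in the conductivities gives spaces of dimension about $\binom{K+p}{p}$, with $p\sim\log(1/\varepsilon)$, for $K$ subdomains [7]. Bachmayr and Cohen [8] showed that special geometries admit much smaller spaces, and [9] treats high contrast. These general bounds do not have the form $K^a\operatorname{polylog}(1/\varepsilon)$.

We prove a bound of this form for semialgebraic interfaces of bounded complexity and piecewise analytic data, and we show that the best exponent is
$$a=2^d-1.$$
This is $3$ in the plane and $7$ in space, although the interfaces create only $O(K^d)$ subdomains. Even for disjoint convex inclusions, the exponent is at least $2^{d-1}$. The reason is that the field transmits a feature of one interface to all nearby interfaces, and these induced features interact in turn. The lower bounds use very flat inclusions and accuracy $K^{-a_0}$, where $a_0$ is large and depends only on $d$.

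The upper bound adapts the skeleta and chains of Mostowski's Lipschitz stratifications [10]; see [11, 12] for versions in families. We need deformations that are both Lipschitz in space and holomorphic in a parameter. Trivializations analytic in the parameter, without the Lipschitz property, were constructed in [13]. Pulling the equation back by a deformation is the usual argument for shape holomorphy [14]. The lower bound uses small-inclusion expansions [17] to square the number of features in each dimension. Such repeated squaring is familiar from cylindrical algebraic decomposition [15, 16].

Section 2 formulates the problem. Section 3 states the results, Section 4 illustrates them, and Section 5 concludes. The proofs are in Appendix A.

## 2. Methodology

### 2.1. Elliptic Interface Problems

Let $\Omega=(0,1)^d$ with $d\ge2$. Let $\Gamma_1,\dots,\Gamma_K\subset\overline\Omega$ be compact interfaces, and let $\Omega_j$ be the components of $\Omega\setminus\bigcup_k\Gamma_k$. We consider
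$$-\nabla\cdot(\beta\nabla u)=f\ \text{ in }\Omega_j,\qquad [u]_{\Gamma_k}=v_k,\qquad[\beta\nabla u\cdot\mathbf n_k]_{\Gamma_k}=w_k,\qquad u|_{\partial\Omega}=g .$$
The data $v_k$ and $g$ are given as the jumps and boundary values of a function $\psi$, equal to $\psi_j$ on $\Omega_j$. Thus $u=u^\circ+\psi$, where $u^\circ\in H_0^1(\Omega)$ satisfies
$$\int_\Omega\beta\nabla u^\circ\cdot\nabla v=\int_\Omega fv-\sum_j\int_{\Omega_j}\beta\nabla\psi_j\cdot\nabla v+\sum_k\int_{\Gamma_k}w_kv\,dS\tag{2.1}$$
for all $v\in H^1_0(\Omega)$.

Interfaces may touch or cross. We call the configuration *disjoint* if they are pairwise disjoint and contained in $\Omega$, as in [1].

### 2.2. Shared Representations

A DSAN with backbone $\mathbf h:\Omega\to\mathbb R^D$ and bottleneck dimension $r$ has the form
$$u_j=W_{\rm o}\bigl(\mathbf h+W^j_{\rm up}\,\sigma(W^j_{\rm down}\mathbf h+\mathbf b^j_{\rm down})+\mathbf b^j_{\rm up}\bigr)+b_{\rm o}\quad\text{on }\Omega_j.\tag{2.2}$$
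Suppose that the backbone is prepared once for a geometry and then reused. If the adapters are affine, or their down-projections are also frozen, all outputs lie in one linear space. The same holds for finite element, reduced basis and random feature methods with a fixed basis.

We therefore let $\mathfrak n(\varepsilon)$ be the least dimension of a space $V\subset L^2(\Omega)$ such that every admissible solution on the given geometry is within $L^2$ distance $\varepsilon$ of $V$.

## 3. Error and Complexity Analysis

A semialgebraic set has *complexity at most $N$* if it is described by sign conditions on at most $N$ polynomials of degree at most $N$.

**Assumption 1 (Geometry).** There are at most $K$ interfaces. Each is semialgebraic, of dimension at most $d-1$ and complexity at most $N$. Their *density* is at most $\lambda$, where $1\le\lambda\le K$: for every $\rho>0$, each ball of radius $\rho$ meets at most $\lambda$ interfaces of diameter at least $\rho$.

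This notion of density comes from computational geometry [18]. The choice $\lambda=K$ is always allowed.

**Assumption 2 (Data).** On $\Omega_j$ we have $f=f_j$ and $\beta=\omega_jB_j$. Here $\omega_j\ge1$ is an arbitrary constant, and $B_j$ is symmetric with $B_j\ge M^{-1}I$ on $\overline\Omega$, where $M\ge1$. The functions $B_j$, $f_j$, $\psi_j$, $\omega_j^{1/2}\nabla\psi_j$ and $w_k$ are real on $\overline\Omega$. They are holomorphic and bounded by $M$ on its complex $M^{-1}$-neighborhood.

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d,N,M$.

### 3.1. Approximation Error

The first step divides space into cells. Within a cell, a base point can be carried to every other point by a holomorphic family of deformations that leaves the interfaces invariant. Put $\nu=d(d+1)/2$, and let $|\tau|$ be the maximum norm on $\mathbb C^\nu$.

**Proposition 3.1 (Cells and deformations).** Let $S_1,\dots,S_n\subset[-3,3]^d$ be compact semialgebraic sets of dimension at most $d-1$ and complexity at most $N$. Put $X=\{0\}\cup\bigcup_iS_i$, and let $0<\delta<1/2$ and $0<\vartheta<c$. Then
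$$\{z\in[-1,1]^d:\operatorname{dist}(z,X)\ge\delta\}$$
has a partition into at most $C\vartheta^{-\nu}n^{2^d-1}\log^d(1/\delta)$ semialgebraic cells. For each cell $E$ there are a point $z_E\in E$, a semialgebraic map $\tau_E:E\to[-\vartheta,\vartheta]^\nu$, and maps $\Psi_\tau:\mathbb R^d\to\mathbb C^d$, $|\tau|<c$, with the following properties.

1. The map $\tau\mapsto\Psi_\tau-\mathrm{id}$ is holomorphic in $W^{1,\infty}$, with norm at most $C|\tau|$. Its values are supported in a fixed compact subset of $(-3,3)^d$.
2. For real $\tau$, $\Psi_\tau$ is a bi-Lipschitz homeomorphism of $\mathbb R^d$ fixing $0$. It maps $X$ onto $X$, and each $S_i$ onto itself up to surface measure zero.
3. $\Psi_\tau$ is a translation on $B(z_E,\delta/2)$, and $\Psi_{\tau_E(z)}(z_E)=z$ for all $z\in E$.

If $d=2$ and the $S_i$ are pairwise disjoint, $n^3$ can be replaced by $n^2$.

Local averages of all solutions are then analytic in the same coordinates $\tau_E$, which gives the upper bound.

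**Theorem 3.2 (Upper bound).** Under Assumptions 1 and 2, for $0<\varepsilon<1/2$,
$$\mathfrak n(\varepsilon)\le C\,K\lambda^{2^d-2}\log^{(d+1)(d+2)/2}(K/\varepsilon).\tag{3.1}$$
For disjoint configurations in the plane,
$$\mathfrak n(\varepsilon)\le C\,K\lambda\log^6(K/\varepsilon).\tag{3.2}$$
If we also require $\omega_j\le\Lambda$, the same bounds hold for approximation in the piecewise $H^1$ norm, with $C$ depending also on $\Lambda$.

### 3.2. Lower Bounds

The powers of $K$ and $\lambda$ cannot be reduced, even for the simplest data.

**Theorem 3.3 (Lower bound).** There are $c,a_0>0$ and $N_0$, depending only on $d$, with the following property. Let $2^{d+1}\le\lambda\le K$. Consider only $f=1$, zero boundary and jump data, and scalar conductivities in $[1,2]$ that are constant on each subdomain.

1. There is a configuration satisfying Assumption 1 with $N=N_0$ for which every space approximating all these solutions within $K^{-a_0}$ in $L^2$ has dimension at least
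$$cK\lambda^{2^d-2}.$$
Its interfaces are boundaries of parallelepipeds.
2. There is a disjoint configuration satisfying the same assumption for which the dimension is at least
$$cK\lambda^{2^{d-1}-1}.$$
Its interfaces bound disjoint convex $C^{1,1}$ bodies.

### 3.3. Parameter Complexity Analysis

Taking $\lambda=K$ in both theorems gives the scaling law.

**Corollary 3.4.** Fix $N\ge N_0$ and $a\ge a_0$. Up to constants and a power of $\log K$, the largest value of $\mathfrak n(K^{-a})$ over configurations of $K$ interfaces is $K^{2^d-1}$. Over disjoint planar configurations it is $K^2$.

For a frozen backbone, (2.2) with affine adapters lies in a space of dimension $(K+1)(D+1)$. With any activation and frozen down-projections, it lies in a space of dimension $D+(K+1)(r+1)$. Theorem 3.3 therefore gives the following.

**Corollary 3.5 (Reusable backbones).** For $K\ge2^{d+1}$ there is a configuration of at most $K$ disjoint convex $C^{1,1}$ inclusions with the following property. Suppose that one frozen backbone, of any depth, achieves $L^2$ accuracy $K^{-a_0}$ for all the problems in Theorem 3.3.

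- With affine adapters, $D+1\ge cK^{2^{d-1}-1}$.
- With frozen down-projections, $D+(K+1)(r+1)\ge cK^{2^{d-1}}$.

Thus affine adapters can require a backbone of width at least of order $K$ in the plane and $K^3$ in space.

## 4. Examples

**Example 1: Inclusions in a lattice.** Place each inclusion in its own lattice cell, with a semialgebraic boundary of bounded complexity. Star-shaped inclusions whose radii are trigonometric polynomials of bounded degree qualify. The density is bounded, so (3.1) is nearly linear in $K$, even if neighboring inclusions touch.

**Example 2: A row beside a laminate.** In the plane, place $K$ tiny inclusions along a line, next to a very thin stack of $K$ strips. Inclusion $i$ produces a sharp peak in the field. Changing the conductivity of strip $j$ turns that peak into a localized jump of the normal derivative on that strip. These $K^2$ responses are independent.

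**Example 3: Crossing fibres.** In space, two families of $K$ nearly parallel fibres pass close to each other at $K^2$ places. Each near-crossing is felt by a third family of $K$ fibres. Each resulting feature is felt by a stack of $K$ plates. This gives $K^4$ responses from $4K$ disjoint bodies.

Examples 2 and 3 describe the cases $d=2,3$ of the construction in Appendix A.6.

## 5. Conclusions

For semialgebraic interfaces of bounded complexity and piecewise analytic data, we have determined the worst-case dimension of a reusable linear space at high polynomial accuracy, up to logarithms. It is $K\lambda^{2^d-2}$ in general and $K\lambda$ for disjoint planar interfaces. Bounded density guarantees nearly linear growth, while disjointness does not.

For disjoint interfaces and $d\ge3$, the optimal exponent is only located between $2^{d-1}$ and $2^d-1$. We have not optimized the logarithms or estimated the cost of computing a basis. We claim no lower bound for fully trained nonlinear networks.

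## Appendix A. Proofs

Call a semialgebraic set or map *tame* if its complexity is bounded in terms of $d$ and $N$. We use these standard facts.

- First-order formulas of bounded length in tame objects define tame objects. Tame functions are continuous on the pieces of a tame partition. Finite tame sets have bounded cardinality. Frontiers and singular sets have lower dimension [15].
- A tame set of dimension at most $d-1$ lies in the zero set of a nonzero polynomial of bounded degree. Its $\delta$-neighborhood has volume at most $C\delta$ in a fixed cube, for $\delta\le1$ [20].
- Whitney's operator extends Lipschitz functions from a closed subset of $\mathbb R^d$, increasing the Lipschitz constant by a factor depending only on $d$. Each extended value is a fixed finite convex combination of given values [19, Ch. VI].

### A.1. Preserved Functions

A *path* is a holomorphic map $y(\tau)$ on a polydisc $|\tau|<\rho$ that is real for real $\tau$. It *preserves* a function $F$ if $F(y(\tau))$ extends holomorphically from real $\tau$ and
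$$|F(y(\tau))-F(y(0))|\le\rho^{-1}|\tau|\,|F(y(0))|.$$
A preserved function vanishes identically or nowhere on the path.

By the Schwarz lemma, a bound $|F(y(\tau))|\le C|F(y(0))|$ implies preservation on a smaller polydisc. Below, radii are reduced a bounded number of times, by constant factors, without further comment.

**Lemma A.1.** For each tame $F:\mathbb R^k\to\mathbb R$ there is a bounded list $\mathcal Q(F)$ of polynomials of bounded degree such that every path preserving $\mathcal Q(F)$ preserves $F$. Moreover, $F$ is continuous on each set where these polynomials have constant signs.

*Proof.* Take a cylindrical decomposition of the graph of $F$, and use Euclid's algorithm to pass to square-free parts. This partitions $\mathbb R^k$ into boundedly many tame sets. On each, $F$ is continuous, and is either zero or a root of a polynomial $\sum_{i=0}^na_i(y)Y^i$ whose coefficients $a_0,a_n$ and discriminant vanish nowhere on the set. Let $\mathcal Q(F)$ contain all these coefficients and discriminants, and the polynomials defining the partition.

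A path preserving $\mathcal Q(F)$ stays in one piece for real $\tau$. If $F\ne0$ there, the roots continue holomorphically to the polydisc. By continuity, $F(y(\tau))$ is one of them, say $Y(\tau)$.

On half the polydisc, each $|a_i|$ stays within a factor $2$ of its initial value. At a root, the two largest terms of the polynomial have comparable moduli. Hence $\log|Y(\tau)|$ is within $C$ of one of the boundedly many numbers
$$(j-i)^{-1}\log|a_i(y(0))/a_j(y(0))|$$
formed from nonzero coefficients. By connectedness it varies by at most $C$. Thus $|Y(\tau)|\le C|Y(0)|$. ∎

**Lemma A.2.** Let $q$ be a polynomial of bounded degree. Suppose that each derivative $\partial^\alpha q$, including $q$, is identically zero or has no zero in $B(y,R)$. Then $R^{|\alpha|}|\partial^\alpha q(y)|\le C|q(y)|$ for all $\alpha$.

*Proof.* Induct on the degree. The estimate for $\partial_iq$ shows that, on $B(y,cR)$, this derivative keeps its sign and at least half its modulus at $y$. Since $q$ has no zero on $y+[-cR,cR]e_i$, we get $|q(y)|\ge cR|\partial_iq(y)|/2$. Combine this with the estimate for $\partial_iq$. ∎

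### A.2. Skeleta and Motions

For $k=d-1,\dots,0$ we construct a list $\mathcal S_k$ of compact tame sets of dimension at most $k$, and a list $\mathcal F_k$ of polynomials. Start with $\mathcal S_{d-1}=\{\{0\},S_1,\dots,S_n\}$ and $\mathcal F_{d-1}=\emptyset$.

Let $k\ge1$. By compactness of the Grassmannian, there are a constant $L$ and finitely many orthonormal frames $x=(y,t)\in\mathbb R^k\times\mathbb R^{d-k}$ with this property: any two $k$-planes are graphs over $y$, of slope less than $L/2$, in one of the frames.

Fix a frame and $S\in\mathcal S_k$. The points near which $S$ is a $C^1$ graph of slope less than $L$ over an open subset of $\mathbb R^k$ form a tame set with finite fibres over $y$. Write it as a bounded union of graphs of tame maps $\zeta_a:E_a\to\mathbb R^{d-k}$, called *branches*. Let $\zeta_a'(y)$ be the slope matrix of $S$ at $(y,\zeta_a(y))$. Extend both maps by zero.

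A *partner* $e$ of a branch $a$ is either a branch $b$ in the same frame or a polynomial $F\in\mathcal F_k$. Apply Lemma A.1 to the entries of
$$1_{E_a},\ \zeta_a,\ \zeta_a',\qquad\text{together with}\qquad 1_{E_b},\ \zeta_a-\zeta_b\quad\text{or}\quad F(y,\zeta_a(y)),\tag{A.1}$$
according to the type of partner. Close the resulting list under differentiation and call it $\mathcal Q_{ae}$. For each component $\zeta_a^l$, also choose a nonzero polynomial $P_{al}(y,t_l)$ of bounded degree that vanishes on its graph.

The list $\mathcal S_{k-1}$ consists of:

- the set $\{0\}$;
- for each $S\in\mathcal S_k$, the closure of the set where $S$ is not a $k$-dimensional $C^1$ manifold;
- the sets $\overline{\operatorname{graph}(\zeta_a|_{E_a})}\cap\{q(y)=0\}$, for $0\ne q\in\mathcal Q_{ae}$.

The list $\mathcal F_{k-1}$ consists of $\mathcal F_k$, all $\mathcal Q_{ae}$, and the $P_{al}$ with all their derivatives, regarded as polynomials in $x$.

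The new sets have dimension less than $k$. The unions $X^k=\bigcup\mathcal S_k$ satisfy $X^0\subset\dots\subset X^{d-1}=X$. Each new object involves at most two old ones, so
$$|\mathcal S_k|+|\mathcal F_k|\le Cn^{2^{d-1-k}},\qquad\prod_{k=0}^{d-1}|\mathcal S_k|\le Cn^{2^d-1}.\tag{A.2}$$

A *motion* of a set assigns to each point $x$ a path $\Phi_\tau x$, on a common polydisc of radius at least $c$, with $\Phi_0x=x$ and
$$|\Phi_\tau x-\Phi_\tau x'|\le C|x-x'|.$$
Whitney's operator, applied to $\Phi_\tau-\mathrm{id}$, extends any motion of a compact set to $\mathbb R^d$. A motion of $X^k$ is *admissible* if its paths preserve $\mathcal F_k$ and stay in $X^k$ for real $\tau$.

**Lemma A.3 (Moving charts).** Let $\Phi$ be an admissible motion of $X^{k-1}$. Let $x=(y,\zeta_a(y))\notin X^{k-1}$ lie on a branch, and let $\hat x$ be a nearest point of $X^{k-1}$. Put
$$R=|x-\hat x|,\qquad (y(\tau),t(\tau))=\Phi_\tau\hat x+x-\hat x.$$
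For each partner, the path $(\tau,\eta)\mapsto y(\tau)+R\eta$ preserves the functions (A.1). Moreover,
$$g_a(\tau,\eta)=R^{-1}\bigl(\zeta_a(y(\tau)+R\eta)-t(\tau)\bigr)$$
is holomorphic and bounded by $C$ on a polydisc of radius $c$.

*Proof.* Let $R'$ be the distance from $y$ to the zeros of the nonzero members of $\mathcal Q_{ae}$. It is positive because $x\notin X^{k-1}$. By Lemma A.1 the branch is defined and continuous on $B(y,R')$, and so is $L$-Lipschitz there. Its limit over the nearest zero belongs to $X^{k-1}$. Hence $R\le CR'$.

For $q\in\mathcal Q_{ae}$, expand $q(y(\tau)+R\eta)$ about the $y$-component of $\Phi_\tau\hat x$. All derivatives of $q$ are preserved along that path. With Lemma A.2 we obtain
$$|q(y(\tau)+R\eta)|\le C\sum_\alpha R^{|\alpha|}|\partial^\alpha q(\hat y)|\le C\sum_\alpha R^{|\alpha|}|\partial^\alpha q(y)|\le C|q(y)|.$$
Lemma A.1 gives the first assertion. Preservation of $\zeta'_a$ gives $|D_\eta g_a|\le C$. Since $g_a(0,0)=0$, also $|g_a(0,\eta)|\le C$.

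It remains to bound each component $g^l_a$ at one value of $\eta$, uniformly in $\tau$. Put
$$P_\tau(\eta,Y)=P_{al}(y(\tau)+R\eta,\ t_l(\tau)+RY).$$
Taylor expansion about $\Phi_\tau\hat x$ gives $\|P_\tau-P_0\|\le C|\tau|\|P_0\|$ in the coefficient norm. Normalize $\|P_0\|=1$.

By equivalence of norms, there is a real $\eta_0$ in the polydisc with $\|P_0(\eta_0,\cdot)\|\ge c$. Choose a circle about $0$, of bounded radius, that encloses $g_a^l(0,\eta_0)$ and stays at distance $c$ from the roots of $P_0(\eta_0,\cdot)$. Then $|P_0(\eta_0,\cdot)|\ge c$ on the circle. For $|\tau|<c$, the root $g_a^l(\tau,\eta_0)$ of $P_\tau(\eta_0,\cdot)$ cannot cross it. ∎

Apply the lemma to the identity motion. Two branches in one frame through a point outside $X^{k-1}$ then coincide near that point. Hence $X^k\setminus X^{k-1}$ is an analytic $k$-manifold. Each $S\in\mathcal S_k$ meets it in a union of components.

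**Lemma A.4 (Extension).** Let $\Phi$ be an admissible motion of $X^{k-1}$, and let $\tilde\Phi$ be a motion of $\mathbb R^d$ extending it. Then $\Phi$ extends to an admissible motion of $X^k$. The extension agrees with $\tilde\Phi$ at every point whose real $\tilde\Phi$-path stays in $X^k$.

*Proof.* Let $x\in X^k\setminus X^{k-1}$ have tangent plane $T_x$. For real $\tau$ near $0$, define $\Phi_\tau x$ as the unique point of $X^k$ near $x$ such that
$$\Phi_\tau x-\tilde\Phi_\tau x\perp T_x.$$
This definition uses no frame, and it implies the last assertion.

Take any branch $a$ through $x$, with its chart from Lemma A.3. Write $\tilde\Phi_\tau x=(y(\tau),t(\tau))+R(\tilde\eta(\tau),\tilde\zeta(\tau))$ and $A=D_\eta g_a(0,0)$. The orthogonality condition becomes
$$H(\tau,\eta):=\eta-\tilde\eta(\tau)+A^T\bigl(g_a(\tau,\eta)-\tilde\zeta(\tau)\bigr)=0.$$
The map $H$ is holomorphic and bounded, with $H(0,0)=0$ and $D_\eta H(0,0)=I+A^TA$. By Cauchy's estimates, $\eta\mapsto\eta-(I+A^TA)^{-1}H(\tau,\eta)$ is a contraction of a fixed small ball into a smaller concentric ball, for $|\tau|<c$.

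Its fixed point continues $\Phi_\tau x$ holomorphically, and
$$|\Phi_\tau x-\tilde\Phi_\tau x|\le C\operatorname{dist}(x,X^{k-1}).\tag{A.3}$$
By Lemma A.3, this path stays on the branch for real $\tau$ and preserves $\mathcal F_k$.

We check the Lipschitz bound for $x$ and another point $x'\in X^k$. Put $h=|x-x'|/R$. If $h$ exceeds a small constant $c_0$, apply (A.3) at both points.

If $h\le c_0$, choose a frame in which $T_x$ and $T_{x'}$ have slopes less than $L/2$. Let $a,b$ be branches through $x,x'$, and define $g_b$ in the chart of $x$. The coordinate $\eta'$ of $x'$ satisfies $|\eta'|\le h$ and $|(g_a-g_b)(0,\eta')|\le Ch$. Since $1_{E_b}$ and $\zeta_a-\zeta_b$ are preserved,
$$|g_a-g_b|\le Ch\quad\text{on the whole polydisc}.\tag{A.4}$$
Cauchy's estimates give $|D_\eta g_b(0,\eta')-A|\le Ch$. Also $|\tilde\Phi_\tau x-\tilde\Phi_\tau x'|\le CRh$.

Thus the equation for $x'$, written in this chart, differs from $H$ by $O(h)$. For small $c_0$ it defines a contraction of the same ball, and the two fixed points differ by $O(h)$. By the identity theorem, the second represents $\Phi_\tau x'$. Hence $|\Phi_\tau x-\Phi_\tau x'|\le CRh$. ∎

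### A.3. Proof of Proposition 3.1

**Chains.** Put $X^d=\mathbb R^d$ and $\rho_k=\operatorname{dist}(z,X^k)$. Let $p_0$ be a point of $X^0$ nearest to $z$. Call $k\ge1$ *active* if $\rho_k\le\rho_{k-1}/2$. For active $k$, let $p_k$ be a point of $X^k$ nearest to $z$. Otherwise let $p_k=p_{k-1}$. Then $d$ is active, $p_d=z$, and $|z-p_k|\le2^k\rho_k$.

For active $k$, choose a power of two $r_k$ comparable to $\rho_{k-1}$. Then $c\delta\le r_k\le C$ and
$$cr_k\le\operatorname{dist}(p_k,X^{k-1})\le|p_k-p_{k-1}|\le Cr_k.\tag{A.5}$$
If $k<d$, choose a branch $a_k$ through $p_k$, and let $\pi_k$ be the projection onto its $y$-coordinates. We can write
$$p_k=(y_k,\zeta_{a_k}(y_k)),\qquad y_k=\pi_kp_{k-1}+r_k\eta_k,\qquad z=p_{d-1}+r_d\eta_d,\tag{A.6}$$
with $\eta_k\in\mathbb R^k$ and $|\eta_k|\le C$. Put $\eta_k=0$ for inactive $k$, and let $\eta(z)=(\eta_1,\dots,\eta_d)\in\mathbb R^\nu$. All choices can be made semialgebraically.

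The *type* of $z$ consists of $p_0$, the active indices, the branches and the scales. By (A.2) there are at most $Cn^{2^d-1}\log^d(1/\delta)$ types. For each type, (A.6) defines one map $Z$ with $z=Z(\eta(z))$.

A cell consists of the points of one type for which $\eta(z)$ lies in one cube of a grid of spacing $\vartheta$. Choose $z_E\in E$ and put $\tau_E(z)=\eta(z)-\eta(z_E)$.

**Deformations.** Let $p_k(\tau)$ be given by (A.6) at the parameter $\eta(z_E)+\tau$. We construct admissible motions of the $X^k$, each extending the previous one, that move $p_k$ along $p_k(\tau)$. On $X^0$ take the identity. At an inactive index, apply Whitney's operator and Lemma A.4.

At an active index $k<d$, use Lemma A.3 at $x=p_k$. By (A.5) and the Lipschitz bound on $X^{k-1}$, we have $|y_k(\tau)-y(\tau)|\le CR$. This difference vanishes at $0$, so $y_k(\tau)$ stays in the chart on a smaller polydisc. Hence $p_k(\tau)$ is a path in $X^k$ with $|p_k(\tau)-\Phi_\tau\hat x|\le CR$. Adding it gives a motion of $X^{k-1}\cup\{p_k\}$. Apply Whitney's operator and Lemma A.4 to this motion.

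Finally, translate $\overline B(z_E,\delta/2)$ by $p_d(\tau)-z_E$. By (A.5), this gives a motion of the union of the ball and $X$. Extend it to a motion $\Phi$ of $\mathbb R^d$.

Choose a smooth cutoff $0\le\chi\le1$, equal to $1$ on $[-2,2]^d$ and compactly supported in $(-3,3)^d$. Set
$$\Psi_\tau(x)=\Phi_{\chi(x)\tau}(x).$$
The coefficient of $\tau^\alpha$ in $\Phi_\tau-\mathrm{id}$ vanishes at $0$ and has Lipschitz constant at most $C^{|\alpha|}$. The cutoff multiplies it by $\chi^{|\alpha|}$. This proves property 1, and property 3 holds by construction.

For small real $\tau$, $\Psi_\tau$ is a bi-Lipschitz homeomorphism. It fixes $X^0$ and maps each $X^k$ into itself. Suppose that it maps $X^{k-1}$ onto itself for all such $\tau$. By continuity in $\tau$, it maps each component of $X^k\setminus X^{k-1}$ into itself. The image is open by invariance of domain. It is also closed, because $\Psi_\tau$ is a homeomorphism of $\mathbb R^d\setminus X^{k-1}$. Each component is therefore mapped onto itself, and property 2 follows by induction.

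**Disjoint planar sets.** Call two sets *neighbors* if, in one of the frames, they contain consecutive points of $X$ on all vertical lines over some interval. There are $O(n)$ such pairs. Indeed, apart from points and vertical segments, the sets consist of $O(n)$ disjoint graphs. Their order changes only when a graph begins or ends, and each such event creates $O(1)$ new consecutive pairs.

In constructing $X^0$, retain only partners from the same set or from neighbors. Then $|X^0|\le Cn$, and there are $O(n^2\log^2(1/\delta))$ types. By disjointness, $X^1\setminus X^0$ is still a manifold. Only (A.4) needs a new proof. The charts do not depend on $\tau$, since $X^0$ is fixed.

The chart at $x'$ continues the branch $b$ over a disc of radius $cR$ about $y$. Join $x$ to this branch by a vertical segment, of length at most $CRh$. Through each point of $X$ on the segment, Lemma A.3 gives an arc of length $cR$ in both directions, with curvature at most $C/R$. This arc cannot cross the branch $a$. For small $c_0$, its tangent is therefore close to $T_x$, and its slope in the chosen frame is less than $L$.

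Consecutive points on the segment thus lie on retained partners. Each consecutive gap is preserved on a disc of radius $cR$ about $y$. Summing the gaps proves (A.4). ∎

### A.4. Proof of Theorem 3.2

**Energy bound.** Almost every axis-parallel line meets $\Gamma_k$ in boundedly many points. At each regular point, some component of the unit normal has modulus at least $d^{-1/2}$. Integration along these lines gives
$$\int_{\Gamma_k}|v|\,dS\le C\|v\|_{W^{1,1}(\Omega)}.\tag{A.7}$$
Give $H_0^1(\Omega)$ the norm $\|\omega^{1/2}\nabla v\|_{L^2}$, where $\omega=\omega_j$ on $\Omega_j$. The right side of (2.1) has dual norm at most $CK$. Hence $\|\omega^{1/2}\nabla u^\circ\|_{L^2}\le CK$.

**Localization.** Starting from $\Omega$, subdivide a dyadic cube $Q$ if its side exceeds $\delta$ and $\overline{3Q}$ meets more than $C_0\lambda$ interfaces. For large $C_0$, at least $\lambda$ of these have diameter less than the side of $Q$. Each such interface is counted by boundedly many cubes of that size.

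There are thus at most $CK/\lambda$ subdivisions per level, and at most $C(K/\lambda)\log(1/\delta)$ final cubes. Those of side at most $\delta$ have total volume at most $CK\delta$, and we discard them.

Rescale each other cube to $[-1,1]^d$. Apply Proposition 3.1 to the parts of $\partial\Omega$ and of the $O(\lambda)$ interfaces in $\overline{3Q}$. With $\vartheta$ a small constant, the total number of cells is at most
$$CK\lambda^{2^d-2}\log^{d+1}(1/\delta).\tag{A.8}$$
In the disjoint planar case, $\lambda^2$ is replaced by $\lambda$. The cells cover $\Omega$ except for volume $CK\delta$. By the Sobolev and Hölder inequalities, the $L^2$ norms of $u^\circ$ and $\psi$ on the uncovered part are at most $CK(K\delta)^{1/(2d)}$.

**Holomorphy.** Fix a cell, and write its deformation in the original coordinates. For real $\tau$ it maps each subdomain onto itself. Hence $u^\circ\circ\Psi_\tau$ solves the pullback of (2.1), whose coefficient on $\Omega_j$ is
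$$A_\tau=\omega_j\det(D\Psi_\tau)\,D\Psi_\tau^{-1}B_j(\Psi_\tau)D\Psi_\tau^{-T}.$$
This expression is holomorphic in $\tau$, and $|A_\tau-\beta|\le C|\tau|\omega$.

The pulled-back right side is also holomorphic, with dual norm at most $CK$. For its surface terms we use (A.7) and the area factor $\det(D_\Gamma\Psi_\tau^TD_\Gamma\Psi_\tau)^{1/2}$, where $D_\Gamma$ is the tangential derivative. A Neumann series in the weighted norm now continues $u^\circ\circ\Psi_\tau$ to $|\tau|<c_1$, with norm at most $CK$. The radius $c_1$ does not depend on the $\omega_j$.

Extend $u^\circ$ by zero, and let $U(z)$ be its average over $B(z,\delta^2/4)$. Then $\|U-u^\circ\|_{L^2}\le CK\delta^2$. By property 3, for $z\in E$, the value $U(z)$ is the average of $u^\circ\circ\Psi_\tau$ over $B(z_E,\delta^2/4)$ at $\tau=\tau_E(z)$. This average is holomorphic in $\tau$ and bounded by $CK\delta^{-d}$. Likewise, $\psi(z)=\psi_j(\Psi_{\tau_E(z)}z_E)$ for one fixed $j$.

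Take $\vartheta=c_1/2$ and
$$V_0=\operatorname{span}\{1_E\,\tau_E^\alpha:\ E\text{ a cell},\ |\alpha|\le p\}.$$
Taylor expansion approximates $U$ and $\psi$ on the cells within $CK\delta^{-d}2^{-p}$. Choose $\delta$ to be a sufficiently high fixed power of $\varepsilon/K$, and $p=C\log(K/\varepsilon)$. The space $V_0$ is independent of the data. Multiplying (A.8) by $Cp^\nu$ proves (3.1) and (3.2).

**The piecewise $H^1$ norm.** Let $\omega_j\le\Lambda$, and allow constants to depend on $\Lambda$. Odd reflection extends $u^\circ$ to a solution of a problem of the same kind on a torus, with $O(K)$ interfaces. The right side is bounded by $CK\|v\|_{W^{1,1}}$. Meyers' estimate [21] bounds $\|\nabla u^\circ\|_{L^q}$ by the $W^{-1,q}$ norm of the right side, for some $q>2$ depending only on $d$ and ellipticity. So $\|\nabla u^\circ\|_{L^q}\le CK$.

Under translation by $y$, $|y|\le1$, the fields $\beta$ and $\beta\nabla\psi$ change by $O(|y|)$ outside a set of volume $CK|y|$. By (A.7) applied to squares, the source and surface terms change by at most $CK|y|^{1/2}$ in $H^{-1}$. Subtracting the two equations gives
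$$\|\nabla u^\circ(\cdot+y)-\nabla u^\circ\|_{L^2}\le CK^2|y|^{1/2-1/q}.$$

Radial mollification at a scale $h=(\varepsilon/K)^C$ therefore changes $u^\circ$ by at most $\varepsilon/3$ in $H^1$. Construct $V_0$ for $L^2$ accuracy $c\varepsilon h$, and mollify the odd reflections of its members. The resulting space approximates $u^\circ$ within $2\varepsilon/3$ in $H^1$.

Finally, add polynomials of degree $O(\log(K/\varepsilon))$ on each subdomain that contains a cell. They approximate the analytic functions $\psi_j$ in $H^1$. The other subdomains have total volume at most $CK\delta$, so $\psi$ is negligible there. The dimension bound is unchanged. ∎

### A.5. Interactions of Small Sets

From now on, constants depend only on $d$. For $2\le k\le d$, identify $\mathbb R^k$ with the span of the last $k$ coordinate vectors, and pad matrices with zeros. The Hessian of the fundamental solution of the Laplacian in $\mathbb R^k$ is
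$$\gamma_k(x)=c_k|x|^{-k}\bigl(I_k-k\,xx^T/|x|^2\bigr),\qquad c_k>0.$$
For $x\ne0$ it satisfies the descent identity
$$\int_{\mathbb R}\gamma_{k+1}(\sigma,x)\,d\sigma=\gamma_k(x).\tag{A.9}$$
Put $J_k=\gamma_k(e_d)$.

For a tuple $\mathbf A=(A_1,\dots,A_n)$ of separated bounded sets in $\mathbb R^k$, define
$$\mathsf P(\mathbf A)=\sum_{\pi}\int_{A_{\pi1}\times\dots\times A_{\pi n}}\gamma_k(x_1-x_2)\cdots\gamma_k(x_{n-1}-x_n),$$
where $\pi$ runs over all permutations. Define $\mathsf F(\mathbf A;x)$ in the same way, with the additional left factor $\gamma_k(x-x_1)$. We build large configurations by two operations.

**Lemma A.5.** Consider tuples of boundedly many convex sets in a bounded region. Suppose that the sets of each tuple are at mutual distance at least $\theta\in(0,1)$, and that $x$ is at distance at least $\theta$ from those of $\mathbf A$. For small $\rho$, the following hold with errors $O(\theta^{-C}\rho)$.

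(a) *Joining.* For $\mathbf A''=(\rho\mathbf A,\ e_d+\rho\mathbf A')$,
$$\rho^{-2k}\mathsf P(\mathbf A'')\approx\mathsf P(\mathbf A)J_k\mathsf P(\mathbf A')+\mathsf P(\mathbf A')J_k\mathsf P(\mathbf A),$$
$$\rho^{-k}\mathsf F(\mathbf A'';\rho x)\approx\mathsf F(\mathbf A;x)J_k\mathsf P(\mathbf A').$$

(b) *Extrusion.* Let $n\ge2$ and $A_l(\sigma)=A_l+\sigma v_l$, with $|v_l|\le C$. Assume the separation for the swept sets $\bigcup_{|\sigma|\le2}A_l(\sigma)$. Put
$$\tilde A_l=\{(\sigma,\rho y):|\sigma|\le2,\ y\in A_l(\sigma)\}\subset\mathbb R^{k+1}.$$
Then
$$\rho^{-k}\mathsf P(\tilde{\mathbf A})\approx\int_{-2}^2\mathsf P(\mathbf A(\sigma))\,d\sigma,\qquad \mathsf F(\tilde{\mathbf A};(\sigma,\rho x))\approx\mathsf F(\mathbf A(\sigma);x)\quad(|\sigma|\le1).$$

*Proof.* (a) An ordering that switches $j$ times between the two groups carries the factor $\rho^{k(j+1)}$ in $\mathsf P$. It carries $\rho^{kj}$ in $\mathsf F$, if the observation point is counted in the first group. The kernel at a switch is $J_k+O(\rho)$. The terms with $j=1$ give the formulas.

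(b) After rescaling, each kernel becomes $\rho^{-1}\gamma_{k+1}(\sigma/\rho,y)$ with $|y|\ge\theta$. It is bounded by $C\rho^{-1}(\theta+|\sigma|/\rho)^{-k-1}$. Since $k\ge2$, this bound has integral at most $C\theta^{-C}$ and first moment at most $C\theta^{-C}\rho$.

Replace every section $A_l(\sigma_l)$ by the section at the first longitudinal variable, or at the observation point in the case of $\mathsf F$. We have $|A_l(\sigma)\triangle A_l(\sigma')|\le C|\sigma-\sigma'|$, so the first moment bounds the error. It also bounds the error from extending the other longitudinal integrals to $\mathbb R$. Now integrate them using (A.9). ∎

Define matrix-valued profiles by
$$\phi_2(s)=\gamma_2(s,1),\qquad\phi_{k+1}(s)=\int_{\mathbb R}\phi_k(\sigma)J_k\phi_k(s-\sigma)\,d\sigma.$$

**Lemma A.6.** We have $|\phi_k(s)|\le C(1+s^2)^{-1}$, and $\phi_k(0)e_d$ is a nonzero multiple of $e_d$.

*Proof.* The decay holds for $\phi_2$ and is preserved by convolution. With $v(\xi)=e_d-i\operatorname{sgn}(\xi)e_{d-1}$, the Fourier transform of the Poisson kernel gives
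$$\hat\phi_2(\xi)=-\tfrac12|\xi|e^{-|\xi|}vv^T.$$
Since $v^Tv=0$, we have $v^TJ_kv=-kc_k\ne0$. Hence $\hat\phi_k$ is a nonzero real multiple of $(|\xi|e^{-|\xi|})^{2^{k-2}}vv^T$. Apply this to $e_d$ and integrate. The $e_{d-1}$ component is odd, and the $e_d$ component has constant sign. ∎

### A.6. Proof of Theorem 3.3

Let $\kappa=\lfloor2^{-d-1}\lambda\rfloor$ in part 1 and $\kappa=\lfloor(2^{-d}\lambda)^{1/2}\rfloor$ in part 2. Put $m=\kappa^2$. Let $b=K^{-a}$, where $a=a(d)$ is large enough that $b\le m^{-2^{d+1}}$. We impose one more lower bound on $a$ in Step 5.

Call a nonzero number *moderate* if its modulus lies between two powers of $K$ whose exponents depend only on $d$ and $a$. We use Lemma A.5 boundedly many times. Each time we choose $\rho$ moderate and so small that the error, after the normalization stated below, is at most $b$. Constants in $O(b)$ do not depend on $a$.

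**Step 1. Planar families.** For $1\le l\le2^d$, put $v_1=(\kappa m^{-l},0)$ and $v_2=(m^{-l},b^3)$. For $p=i\kappa+j$ with $0\le i,j<\kappa$, define
$$\Pi_p^l=[i,i+b^3]v_1+[j,j+b^3]v_2.$$
These $m$ congruent parallelograms have moderate area and moderate mutual distances. The set $\Pi_p^l$ lies within $O(b^2)$ of $(pm^{-l},0)$. It is the intersection of two of the $2\kappa$ parallelograms
$$[i,i+b^3]v_1+[0,\kappa]v_2,\qquad[0,\kappa]v_1+[j,j+b^3]v_2.\tag{A.10}$$

An *array* is a bounded list of families, each of $m$ convex sets, in a bounded region. We require that the $x_d$-ranges of different families be at moderate distance. A choice $I$ of one set from each family gives a tuple $\mathbf A_I$. Families may depend on a parameter $s$ by translation, with bounded velocity orthogonal to $e_d$. Joining and extrusion turn arrays into arrays.

**Step 2. Squaring the number of peaks.** Let $2\le k\le d-1$, and let $\mathcal L\subset\{1,\dots,2^d\}$ have $2^{k-1}$ elements. For $I=(p_l)_{l\in\mathcal L}$ with $0\le p_l<m$, put $q_I=\sum_lp_lm^{-l}\in[0,1)$. We claim that there are an array in $\mathbb R^k$, with families indexed by $\mathcal L$, and a moderate $\mu$ such that
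$$\mathsf P(\mathbf A_I(s))=\mu\Bigl[\phi_k\Bigl(\frac{s-q_I}{b}\Bigr)+O(b)\Bigr],\qquad|s|\le2(d-k).\tag{A.11}$$

For $k=2$, take the families $(s,b)-\Pi_p^l$ and $\Pi_{p'}^{l'}$. The difference of two integration points is $(s-q_I,b)+O(b^2)$. So (A.11) holds with $\mu=2b^{-2}|\Pi_0^l||\Pi_0^{l'}|$.

To pass from $k$ to $k+1$, split $\mathcal L$ into halves and take an array for each half. Join $\mathbf A_I(\sigma)$ with $\mathbf A'_{I'}(s-\sigma)$, and extrude in $\sigma$. After normalization, each of the two products in Lemma A.5(a) integrates to
$$b\,\phi_{k+1}\Bigl(\frac{s-q_I-q_{I'}}b\Bigr)+O(b^2).$$
Indeed, each scaled profile has $L^1$ norm $O(b)$, and $\phi_k((\sigma-q_I)/b)=O(b^2)$ for $|\sigma|\ge2$. This proves (A.11).

Distinct $q_I$ differ by at least $m^{-2^d}\ge b^{1/2}$. Lemma A.6 therefore gives
$$\mathsf P(\mathbf A_I(q_{I'}))=\mu\bigl[\delta_{II'}\phi_k(0)+O(b)\bigr].\tag{A.12}$$

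**Step 3. Separating the responses in space.** For $2\le k\le d$ we construct an array $\mathbf B$ in $\mathbb R^k$ with $2^{k-1}-1$ families, and one point $x_I$ for each choice $I$, such that
$$\mathsf F(\mathbf B_I;x_{I'})=\mu\bigl[\delta_{II'}T_k+O(b)\bigr].\tag{A.13}$$
Here $\mu$ is moderate, and $T_k$ is a fixed matrix with $T_ke_d$ a nonzero multiple of $e_d$. All the points have the same $x_d$-coordinate, at moderate distance from the $x_d$-ranges of the families.

For $k=2$, take the family $\Pi_p^1$, the points $(p/m,b)$, and $T_2=J_2$.

Given the array in $\mathbb R^k$, join it with the array $\mathbf A(\sigma)$ of Step 2, and extrude in $\sigma$. As observation points, take the rescaled old points in each of the sections $\sigma=q_I$. Lemma A.5 and (A.12) give (A.13) with $T_{k+1}=T_kJ_k\phi_k(0)$. Each factor maps $e_d$ to a nonzero multiple of itself, by Lemma A.6 and $J_ke_d=c_k(1-k)e_d$. The number of families becomes $(2^{k-1}-1)+2^{k-1}=2^k-1$.

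**Step 4. The configuration.** Take $k=d$. Each family is the image of the sets $[-2,2]^{d-2}\times\Pi_p^l$ under one invertible affine map.

In part 1, use as interfaces the boundaries of the $2\kappa$ parallelepipeds obtained in the same way from (A.10). In part 2, use the boundaries of the $m$ sets themselves. In both cases this takes at most $\lambda/2$ interfaces in total, and each set of the array is a union of subdomains, up to a null set.

Let $t_0$ be the common height of the points $x_I$. Add the plates
$$W_j=[-C,C]^{d-1}\times[t_0+2j\theta,\ t_0+(2j+1)\theta],\qquad1\le j\le\lambda/2.$$
Choose $\theta$ moderate and so small that the plates avoid the array, and that (A.13) remains valid within distance $3K\theta$ of each $x_{I'}$. This is possible because $\mathsf F$ has a moderate Lipschitz bound there.

In part 2, replace every body by a closed neighborhood of sufficiently small moderate radius. The bodies remain disjoint, convex and tame, and they become $C^{1,1}$. Estimate (A.13) persists, and the plates retain flat upper faces.

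Take $\lfloor K/\lambda\rfloor$ translates of this configuration, spaced by a large constant. There are at most $K$ interfaces, and their density is at most $\lambda$.

Let $u_\emptyset\in H^1_0(\Omega)$ solve $-\Delta u_\emptyset=1$. By symmetry and positivity, there is a point $x^*$ on the vertical axis of $\Omega$ where $\nabla u_\emptyset$ is a nonzero multiple of $e_d$. Place the configuration in $\Omega$ by the map $x\mapsto x^*+\rho x$, with $\rho$ small and moderate.

**Step 5. Independence.** For a tuple $S=(A_1,\dots,A_n)$ of these sets, with at most one from each family and at most one plate, let $u(\mathbf t)$ be the solution for $\beta=1+\sum_lt_l1_{A_l}$. Here $n\le2^{d-1}$. The map $\mathbf t\mapsto u(\mathbf t)$ is holomorphic and bounded in $H_0^1$ for $|\mathbf t|<1/2$. Its mixed derivative $u_S=\partial_{t_1}\cdots\partial_{t_n}u(0)$ satisfies
$$\Delta u_S=-\sum_l\nabla\cdot\bigl(1_{A_l}\nabla u_{S\setminus A_l}\bigr).\tag{A.14}$$

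Near $x^*$, the Green function of $\Omega$ is the fundamental solution plus a smooth function. Iterating (A.14) for a tuple $\mathbf B_I$ in any one copy gives
$$\nabla u_{\mathbf B_I}(x^*+\rho x)=(-1)^{2^{d-1}-1}\,\mathsf F(\mathbf B_I;x)\nabla u_\emptyset(x^*)+O(K^C\rho)\tag{A.15}$$
near the observation points of that copy. Choose $\rho$ so that the error is at most $|\mu|b$.

Let $\alpha$ range over triples consisting of a copy, a choice $I$ and a plate $j$. Put $S_\alpha=(\mathbf B_I,W_j)$. The number of triples is
$$\mathcal N=\lfloor K/\lambda\rfloor\,\lfloor\lambda/2\rfloor\,m^{2^{d-1}-1}.$$
This is at least $cK\lambda^{2^d-2}$ in part 1 and $cK\lambda^{2^{d-1}-1}$ in part 2.

Let $\varphi_\alpha\ge0$ be a smooth bump of radius $\rho\theta/4$, centered on the upper face of $W_j$ above $x_I$. Normalize its integral over that face to $1$. The functional
$$\ell_\alpha(v)=\int_\Omega v\,\Delta\varphi_\alpha$$
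has moderate norm on $L^2$.

By (A.14), $\ell_\alpha(u_{S_{\alpha'}})=0$ unless $\alpha$ and $\alpha'$ have the same copy and plate. If they do, then $u_{\mathbf B_{I'}}$ is harmonic in the plate, and
$$\ell_\alpha(u_{S_{\alpha'}})=\int_{W_j}\nabla u_{\mathbf B_{I'}}\cdot\nabla\varphi_\alpha=\int_{\text{upper face}}\varphi_\alpha\,\partial_du_{\mathbf B_{I'}}\,dS.$$
Apply (A.13) and (A.15), and multiply all the functionals by one moderate constant. We obtain
$$\ell_\alpha(u_{S_{\alpha'}})=\delta_{\alpha\alpha'}+O(b),\qquad\|\ell_\alpha\|\le K^C.$$
Since $\mathcal N\le K^{2^d}$, we can fix $a=a(d)$ so that each error is at most $1/(4\mathcal N)$.

Suppose that $V$ approximates all the solutions within $\varepsilon$, and put $n=2^{d-1}$. A mixed forward difference with step $t<1/4$ uses only conductivities in $[1,2]$, and approximates $u_{S_\alpha}$ within $Ct$. Choosing $t=\varepsilon^{1/(n+1)}$ gives $v_\alpha\in V$ with
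$$\|v_\alpha-u_{S_\alpha}\|_{L^2}\le Ct+C\varepsilon t^{-n}\le C\varepsilon^{1/(n+1)}.$$
If $\varepsilon\le K^{-a_0}$ and $a_0(d)$ is large, the matrix $(\ell_\alpha(v_{\alpha'}))$ is strictly diagonally dominant. The $v_\alpha$ are then linearly independent, so $\dim V\ge\mathcal N$. ∎
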